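# Sequential Decision-Making at the Bandit Rate via Generation of Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Thompson sampling (TS) imputes a table of potential outcomes, fits a policy to it, and follows that policy. For $K$-armed contextual bandits, Zhang, Cai, Namkoong and Russo (2025) proved a per-period regret bound of order $\sqrt{K\mathsf H/T}$, where $\mathsf H$ is the entropy of the fitted policy. They left Markov decision processes (MDPs) open. We show that the same rate holds, up to logarithms, when each decision is replaced by a whole episode. In an episode the agent draws adaptively and repeatedly from $K$ sources of outcomes, and earns an arbitrary bounded function of what it sees. The sources may be arbitrarily complex, provided they are independent a priori. For a general task distribution, one adds to $\mathsf H$ the excess prediction loss of the best model that treats them as independent. For contextual MDPs with independent state–action priors and a policy class of Natarajan dimension $d$, this gives regret $\tilde O(\sqrt{|\mathcal S||\mathcal A|d/T})$, with no dependence on the horizon or on the complexity of the dynamics. The general bound is optimal up to logarithms. It holds even though the information ratio can be exponential in $K$.

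## 1 Introduction

A generative model can describe an environment that is far more complicated than any policy one would deploy in it. A useful theory of exploration should then charge for learning the policy, and not for learning the environment. Zhang et al. (2025) give such a theory for contextual bandits. Their algorithm fills in the unobserved potential outcomes and runs a policy fitting procedure on the result. Their bound depends only on the number of actions and the entropy of the fitted policy. They ask whether the approach extends to harder settings such as MDPs.

There is good reason to expect that it does not. Existing guarantees for posterior sampling in MDPs grow with the complexity of the dynamics or of the value functions. Learning with a policy class alone takes exponentially many episodes in the worst case (Krishnamurthy et al., 2025). The bandit proof also breaks. It shows that a period with high regret teaches the agent about the fitted policy, and this is false once rewards depend jointly on several outcomes.

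We show that the extension holds nonetheless, and at the bandit rate. What makes it possible is a simplification that Zhang et al. adopt for practical reasons: modeling each column of the table with its own sequence model. Our bound has three main features.

1. **It needs no Markov structure.** Policies may depend on the whole episode, and rewards need not be additive, monotone or smooth. One theorem covers MDPs, factored MDPs, slates and queueing networks.
2. **It does not charge for the environment.** Each column may depend arbitrarily on contexts and on its own past. The episode length does not appear.
3. **It applies to every task distribution and fitting procedure.** Dependence between columns enters through a single offline loss gap, and we show that this term cannot be removed.

## 2 Problem formulation

**Episodic tasks.** A task $\tau=(Z,X_{1:T},Y)$ is drawn from a distribution $p^*$. It consists of prior information $Z$, contexts $X_{1:T}$, and a table $Y$ with $T$ rows and $K$ columns. Row $t$ of column $c$ holds a stack of potential outcomes
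$$Y_t^{(c)}=\big(Y^{(c)}_{t,1},\dots,Y^{(c)}_{t,L}\big).$$
All sets are finite, and logarithms are natural.

The agent sees $Z$ at the start. In episode $t$ it sees $X_t$ and chooses a *plan* from a given set of feasible plans. A plan is a deterministic rule that, given the outcomes seen so far in the episode, either stops or names a column that is not exhausted. Naming column $c$ reveals the first unread entry of $Y_t^{(c)}$.

The reward $R_t(w)\in[0,1]$ of plan $w$ is any known function of $X_t$, $w$ and the outcomes that $w$ reads. The history $\mathcal H_t$ contains $Z$, $X_{1:t}$, and the plans and observations of earlier episodes. A contextual bandit is the case in which every plan reads one entry.

**Motivating example: Personalized tutoring.** Student $t$ arrives with features $X_t$ and works through a long session. At each step the student is in a state $s$, receives an exercise $a$, and moves to a new state. There is one column for each pair $(s,a)$, and its $i$th entry is the result of the session's $i$th visit to that pair. The dependence of these transitions on student features may be too complex to learn from $T$ students. We still want to compete with a good rule for assigning exercises.

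**Policy fitting.** A policy maps contexts to plans. The designer supplies any procedure, possibly randomized, that maps a complete task to an "oracle" policy $\pi^*(\cdot\,;\tau)$ in a class $\Pi$. Write $W_t=\pi^*(X_t;\tau)$. The class need not contain an optimal policy.

**Regret.** An algorithm $\mathbb A$ that uses plan $\hat W_t$ in episode $t$ has per-episode regret
$$\Delta(\mathbb A)=\mathbb E\Big[\frac1T\sum_{t=1}^T\big\{R_t(W_t)-R_t(\hat W_t)\big\}\Big].$$

## 3 Episodic generative Thompson sampling: Algorithm and regret bounds

We use the algorithm of Zhang et al. (2025), with plans in place of actions.

> **Algorithm 1: Episodic generative TS, $\mathbb A_{\rm TS}(p)$.** Given an imputation model $p$, for $t=1,\dots,T$:
> 1. Observe $X_t$ and sample a complete task $\hat\tau_t\sim p(\cdot\mid\mathcal H_t)$.
> 2. Fit a policy to $\hat\tau_t$ and set $\hat W_t=\pi^*(X_t;\hat\tau_t)$.
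> 3. Follow $\hat W_t$ for the whole episode and record the entries it reads.

### 3.1 Regret with the true imputation model $p^*$

**Notation.** The entropy of the oracle is
$$\mathsf H=H(W_{1:T}\mid Z,X_{1:T})\le\log|\Pi|.$$
The offline loss of a model $p$ is $\ell(p)=-\mathbb E\log p(X_{1:T},Y\mid Z)$. Call a model *column-wise* if it has the form
$$\bar p(X_{1:T},Y\mid Z)=\prod_{t=1}^T\Big\{\bar p(X_t\mid Z,X_{1:t-1})\prod_{c=1}^K\bar p_c\big(Y_t^{(c)}\mid Z,X_{1:t},Y_{1:t-1}^{(c)}\big)\Big\}.\tag{1}$$
The factors are unrestricted. The models trained in Section 4.1 of Zhang et al. (2025) have this form. Define
$$\mathsf C=\min_{\bar p\text{ column-wise}}\ \ell(\bar p)-\ell(p^*).\tag{2}$$

Call contexts *exogenous* if $X_{t+1:T}$ is independent of rows $1,\dots,t$ given $(Z,X_{1:t})$. In that case $\mathsf C$ is the total correlation of the columns given $(Z,X_{1:T})$, and it vanishes when they are conditionally independent.

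**Theorem 1 (Regret with the true imputation model).** *Consider any task distribution, set of plans, reward function and fitting procedure. Let $D\ge\mathsf H+\mathsf C$, and suppose that*
$$\beta:=\sqrt{\frac{KD\log(eK)}{T}}\in(0,1].$$
*Then*
$$\Delta\big(\mathbb A_{\rm TS}(p^*)\big)\le36\,\beta\log(2/\beta).$$

The regret is thus $\tilde O(\sqrt{K(\mathsf H+\mathsf C)/T})$. Neither $L$, the number of plans nor the size of the outcome space appears. By comparison, treating each plan as a bandit arm puts the number of plans in place of $K$. For stationary policies in an MDP, that number is $|\mathcal A|^{|\mathcal S|}$.

**Optimality.** The rate cannot be improved beyond logarithms, and $\mathsf C$ cannot be dropped.

**Proposition 1 (Lower bounds).** *The following hold for every algorithm, including algorithms that know $p^*$.*

*(i) Let $K\ge2$, and let $T\ge Kd$ be a multiple of $d$. Some problem with $K$ columns, $\mathsf C=0$ and $\mathsf H\le d\log K$ forces $\Delta\ge\frac1{60}\sqrt{Kd/T}$.*

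*(ii) Let $0<\kappa\le T$. Some problem with $K=2\lceil\log_2(2T)\rceil$, $\mathsf H\le K$ and $\mathsf C\le\kappa$ forces $\Delta\ge\frac14\sqrt{\kappa/T}$.*

**Why a new argument is needed.** The bandit analysis bounds the information ratio of Russo and Van Roy (2016). This is the squared expected regret of a period divided by the information gained about the oracle's choice.

**Proposition 2 (The information ratio can be exponential).** *For every $m\ge1$ and $T$ there is a problem with $K=2m$ and $\mathsf C=0$ in which the first episode of $\mathbb A_{\rm TS}(p^*)$ has information ratio at least $2^{m-5}$.*

Our proof measures information differently. It orders the columns, and credits an observation with what it would reveal to someone who already knew all earlier columns. There are three steps.

1. For a suitable order, the total credit over all episodes is at most $(\mathsf H+\mathsf C)\log(eK)$ (Lemma 1).
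2. The agent reads entries selectively, so the entries it sees could be unrepresentative. A submartingale shows that the same credit also pays for this selection bias (Lemma 3).
3. At each scale $\gamma$, we find a set of entries that are each read with probability at least $\gamma$. Under the column-wise model, the oracle leaves this set with probability at most $K\gamma$. Summing over scales bounds the regret (Lemmas 4 and 5).

### 3.2 Regret with an approximate imputation model $p_\theta$

**Theorem 2 (Regret with an approximate imputation model).** *With $\beta$ as in Theorem 1, every imputation model $p_\theta$ satisfies*
$$\Delta\big(\mathbb A_{\rm TS}(p_\theta)\big)\le36\,\beta\log(2/\beta)+\sqrt{\tfrac12\{\ell(p_\theta)-\ell(p^*)\}}.$$

The penalty has the same form as in the bandit case, and long episodes do not multiply it. For a column-wise model, a different algorithm can also divide the loss gap by $T$.

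**Corollary 1 (Learning without knowing $p^*$).** *Fix a column-wise model $\bar p$, a fitting procedure and $\varepsilon>0$. There is a single algorithm that satisfies the bound of Theorem 1, with $D=\log|\Pi|+\varepsilon$, for every $p^*$ such that $\ell(\bar p)-\ell(p^*)\le\varepsilon$.*

This algorithm comes from the minimax theorem, and we make no claim about its running time.

## 4 Casting sequential problems as tables

To apply Theorem 1, one lists the sources of randomness that an episode can draw from.

| Problem | One column for each | $K$ |
|---|---|---|
| Slates, cascades or adaptive search, with any reward | item | number of items |
| MDP with the same dynamics at every step | state–action pair | $\lvert\mathcal S\rvert\lvert\mathcal A\rvert$ |
| MDP with $L$ step-dependent kernels | step, state and action | $L\lvert\mathcal S\rvert\lvert\mathcal A\rvert$ |
| Factored MDP with $n$ variables, each with $M$ parent–action configurations | variable and configuration | $nM$ |
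| Discrete-time queueing network | arrival stream or service activity | streams plus activities |

In the last two rows the state space can be exponentially larger than $K$.

**Contextual MDPs.** Let the context determine the initial state. Let $\vartheta_{s,a}(t,x)$ be the law of the reward and next state at $(s,a)$, in episode $t$ with context $x$. Episodes last $L$ steps, and their total reward lies in $[0,1]$.

**Corollary 2 (Horizon-free regret from the policy class alone).** *Suppose that, given $Z$, the random functions $\vartheta_{s,a}$ are independent of one another and of the contexts. Let $\Pi$ be a class of maps from (context, state) to actions, with Natarajan dimension $d\ge1$. For every fitting procedure,*
$$\Delta\big(\mathbb A_{\rm TS}(p^*)\big)=\tilde O\Big(\sqrt{|\mathcal S||\mathcal A|\,d/T}\Big).$$
*The hidden factors are logarithmic in $T$, $|\mathcal S|$ and $|\mathcal A|$, and do not depend on $L$.*

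Each $\vartheta_{s,a}$ may have any prior, including one under which it cannot be estimated from $T$ episodes.

One valid fitting procedure draws $\vartheta$ from its conditional law given the task and returns the best policy in $\Pi$ for it. Algorithm 1 is then posterior sampling for reinforcement learning, restricted to $\Pi$. The benchmark is the best in-class policy for the true dynamics.

## 5 Related work

**Generative TS.** Cai et al. (2024) developed the missing-data view of exploration. Zhang et al. (2025) added contexts and general fitting procedures. The algorithm, the benchmark and the form of the loss penalty are theirs. Their bandit bound needs no term like $\mathsf C$, and Proposition 1(ii) shows that multi-step episodes do.

**Posterior sampling in MDPs.** Earlier bounds use confidence sets for the model (Osband et al., 2013; Osband and Van Roy, 2014), or information about the environment or a surrogate for it (Lu and Van Roy, 2019; Hao and Lattimore, 2022; Moradipari et al., 2023). Several also assume independent priors. Lu et al. (2023) advocate policies as learning targets.

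Goo and Hong (2026) obtain the minimax rate for a single tabular MDP with step-dependent kernels under any prior, and we do not improve on that case. With contexts, however, such bounds grow with the number of contexts or with the complexity of the map from contexts to dynamics. The same is true of frequentist guarantees for contextual MDPs (Qian et al., 2024), and of horizon-free tabular bounds (Zhang, Ji and Du, 2022).

**Learning with only a policy class.** Jia et al. (2023) and Krishnamurthy et al. (2025) prove strong worst-case lower bounds. Kwon et al. (2021) show that mixtures of small MDPs are already exponentially hard. Proposition 1(ii) is a simple construction in that spirit.

**Triggered arms and decision trees.** Our protocol resembles bandits with probabilistically triggered arms (Chen et al., 2016), which Liu et al. (2024) connect to episodic MDPs. It also resembles semi-bandit stochastic optimization (Agarwal et al., 2024). Those analyses estimate each arm's mean or distribution. Stacks of outcomes are a standard device (Lattimore and Szepesvári, 2020, §4.6). Weighting a coordinate by the probability that a decision tree reads it is an idea from O'Donnell et al. (2005).

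## 6 Discussion

When the sources of randomness are independent a priori, sequential decision-making admits the same regret guarantee as a contextual bandit with one arm per source. Generative TS attains it without modification. Open directions include removing the logarithms, and deciding whether the factor $K$ must multiply $\mathsf C$ when $\mathsf H$ is small.

**Limitations.** The guarantees average over tasks. They can be vacuous when columns share a great deal of information, as Proposition 1(ii) requires. The agent must observe the entries it draws, so hidden states are not covered. The penalty in Theorem 2 does not shrink with $T$. We assume exact conditional sampling from the imputation model, and we report no experiments.

## A Theory

### A.1 Notation

We analyze $\mathbb A_{\rm TS}(p_\theta)$ and may assume $\ell(p_\theta)<\infty$. Fix a minimizer $\bar p$ in (2), obtained by taking each factor in (1) to be the corresponding conditional law under $p^*$. Then $p^*\ll\bar p$.

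The agent's randomness comes from a seed that is independent of the task and the oracle. Conditioning the task on $\mathcal H_t$ therefore amounts to conditioning on $Z$, $X_{1:t}$ and the values of the entries read.

**Hellinger distance.** Let $h^2(\mu,\mu')=\sum_y(\sqrt{\mu(y)}-\sqrt{\mu'(y)})^2$. We use the triangle inequality, data processing, the bound $h^2\le\mathrm{KL}$, and
$$\Big|\sqrt{\mathbb E_\mu\phi}-\sqrt{\mathbb E_{\mu'}\phi}\Big|\le h(\mu,\mu')\qquad\text{for }0\le\phi\le1.\tag{3}$$
Inequality (3) follows from the Euclidean triangle inequality for the vectors $\sqrt{\phi\mu}$ and $\sqrt{\phi\mu'}$.

**One episode.** Fix $t$, a history $\mathcal H_t$ and an ordering of the columns. Number the $n=KL$ cells of row $t$ column by column, going down each stack from its first entry. Let $\xi=(\xi_1,\dots,\xi_n)$ be their contents.

Write $W=W_t$ and $\hat W=\hat W_t$, with conditional laws $\mu$ and $\hat\mu$ given $\mathcal H_t$. The agent's *record* $\Lambda$ consists of $\hat W$ and the positions and contents of the cells it reads. Let $O_k$ be the event that it reads cell $k$.

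We compare two laws of $(W,\hat W,\xi)$.

- $Q$ is the true conditional law given $\mathcal H_t$. Under $Q$, the plan $\hat W$ is independent of $(W,\xi)$.
- Under $P$, the variables $W\sim\mu$, $\hat W\sim\hat\mu$ and $\xi$ are independent. The law of $\xi$ is that of row $t$ under $\bar p$, given $Z$, $X_{1:t}$ and the entries read in earlier episodes.

Then $Q\ll P$, and by (1) the columns of $\xi$ are independent under $P$.

Let $\mathcal F_k=\sigma(W,\xi_{\le k})$ and define
$$P_k=P(\xi_k\in\cdot\mid\xi_{<k}),\qquad Q_k=Q(\xi_k\in\cdot\mid\mathcal F_{k-1}),\qquad Q_k^{\rm obs}=Q(\xi_k\in\cdot\mid\mathcal F_{k-1},O_k).$$
The law $P_k$ depends only on the cells above $k$ in its own stack. Define also
$$\nu_k=P(O_k\mid\xi_{<k}),\qquad\rho_k=Q(O_k\mid\mathcal F_{k-1}),$$
$$v_k=\rho_k\,\mathrm{KL}(Q_k^{\rm obs}\,\|\,P_k),\qquad s_k=\rho_k\,\mathrm{KL}(Q_k^{\rm obs}\,\|\,Q_k),$$
with $v_k=s_k=0$ when $\rho_k=0$. Here $v_k$ is the credit for cell $k$, and $s_k$ measures selection bias. Finally, put
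$$V_t=\mathbb E_Q\sum_{k=1}^n v_k.$$
This is a function of $\mathcal H_t$. We write $V$ for it when $t$ is fixed.

### A.2 Lemma 1: Choosing the order of the columns

**Lemma 1.** *There is one ordering, used for all episodes and histories, such that*
$$\sum_{t=1}^T\mathbb EV_t\le(\mathsf H+\mathsf C)\log(eK).$$

*Proof.* The contribution of column $c$ to $\sum_t\mathbb EV_t$ depends on the ordering only through the set $B$ of columns preceding $c$. Call this contribution $u(B,c)$. We claim that, for every $B$,
$$\sum_{c\notin B}u(B,c)\le\mathsf H+\mathsf C.\tag{4}$$

Condition on $Z$, $X_{1:T}$, $W_{1:T}$ and the agent's seed. The table then has law $\lambda=p^*(Y\in\cdot\mid Z,X_{1:T},W_{1:T})$. Let $\bar\lambda=\bar p(Y\in\cdot\mid Z,X_{1:T})$. We have
$$\mathbb E\,\mathrm{KL}(\lambda\|\bar\lambda)=I(W_{1:T};Y\mid Z,X_{1:T})+\mathbb E\,\mathrm{KL}\big(p^*(Y\in\cdot\mid Z,X_{1:T})\,\|\,\bar\lambda\big)\le\mathsf H+\mathsf C.$$

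First reveal the columns in $B$, in all $T$ rows. Then reveal the entries outside $B$ that the agent reads, in the order in which it reads them. Under our conditioning this is a deterministic adaptive procedure. At each step, consider the KL divergence between the conditional laws of the next entry under $\lambda$ and $\bar\lambda$. By the chain rule and data processing, these divergences have expected sum at most $\mathsf H+\mathsf C$.

Consider the step at which the agent reads cell $k$ of episode $t$, in a column $c\notin B$. Number the cells as if exactly the columns in $B$ preceded $c$. By (1), the conditional law of the entry under $\bar\lambda$ is $P_k$.

The information available at this step determines $\mathcal H_t$, $W_t$ and the fact that $O_k$ occurs. It also determines $\xi_{<k}$, which consists of columns in $B$ and of cells already read in column $c$. By convexity of KL, replacing this information by $(\mathcal H_t,W_t,\xi_{<k},O_k)$ can only lower the expected divergence. So the step contributes at least $\mathbb E v_k$. Summing over all steps proves (4).

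Now build the ordering greedily. Given the set $B$ chosen so far, (4) provides a column $c\notin B$ with $u(B,c)\le(\mathsf H+\mathsf C)/(K-|B|)$. Place it next. The total is at most $(\mathsf H+\mathsf C)\sum_{i=1}^K1/i\le(\mathsf H+\mathsf C)\log(eK)$. ∎

### A.3 Lemma 2: A stopped chain rule for Hellinger distance

Versions without stopping are due to Jayram (2009) and Foster et al. (2024). We give a direct proof.

**Lemma 2.** *Let $Q'$ be a law of $(W,\xi)$ with $W\sim\mu$ and successive conditionals $Q'_k$. For every $(\mathcal F_k)$-stopping time $\sigma\le n$,*
$$h^2(Q_{W,\xi},Q')\le8\,\mathbb E_Q\sum_{k\le\sigma}h^2(Q_k,Q'_k)+4\,Q(\sigma<n).$$

*Proof.* Let $x_k=Q'_k(\xi_k)/Q_k(\xi_k)$ and $r_k=x_1\cdots x_k$. The function $\psi(r)=2r/(1+r)$ satisfies $0\le\psi(r)\le\min(2,\sqrt r)$. Hence
$$h^2(Q_{W,\xi},Q')=2-2\mathbb E_Q\sqrt{r_n}\le2-2\mathbb E_Q\psi(r_\sigma)+4Q(\sigma<n).\tag{5}$$
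For $r,x\ge0$,
$$\psi(rx)-\psi(r)=\frac{2r(x-1)}{(1+r)^2}-\frac{2r^2(x-1)^2}{(1+r)^2(1+rx)}.$$
Since $r^2(1+x)\le(1+r)^2(1+rx)$, the subtracted term is at most
$$\frac{2(x-1)^2}{1+x}\le4(\sqrt x-1)^2.$$

Let $b_k=1-\mathbb E_Q[x_k\mid\mathcal F_{k-1}]\ge0$, the mass of $Q'_k$ outside the support of $Q_k$. Then
$$h^2(Q_k,Q'_k)=\mathbb E_Q[(\sqrt{x_k}-1)^2\mid\mathcal F_{k-1}]+b_k.$$
Because $2r/(1+r)^2\le1/2$, the conditional expected increment of $\psi(r_k)$ is at least $-4h^2(Q_k,Q'_k)$. Sum the increments up to $\sigma$, use $\psi(r_0)=1$, and substitute in (5). ∎

### A.4 Lemma 3: Controlling selection bias

For a set $\mathcal R$ of cells, write $\xi_{\mathcal R}$ for their positions and contents. Call a random set $\mathcal R$ *$\gamma$-covered* if:

- (a) whenever it contains a cell, it contains the cells above it in the same stack;
- (b) whether $k\in\mathcal R$ is determined by $\xi_{\mathcal R\cap\{1,\dots,k-1\}}$;
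- (c) $\nu_k\ge\gamma$ for every $k\in\mathcal R$.

**Lemma 3.** *The laws of the record satisfy $\mathrm{KL}(Q_\Lambda\|P_\Lambda)\le V$. Moreover, every $\gamma$-covered set satisfies*
$$h\big(Q_{W,\xi_{\mathcal R}},P_{W,\xi_{\mathcal R}}\big)\le12\sqrt{V/\gamma}.$$

*Proof.* **Step 1: A submartingale.** Define
$$j_k=\mathrm{KL}\big(Q(\Lambda\in\cdot\mid\mathcal F_k)\,\big\|\,P(\Lambda\in\cdot\mid\xi_{\le k})\big)\ge0.$$
Given the whole row, the record is the same function of $\hat W\sim\hat\mu$ under both laws. So $j_n=0$. We claim that
$$\mathbb E_Q[j_k\mid\mathcal F_{k-1}]\ge j_{k-1}+s_k-v_k.\tag{6}$$

A given record occurs exactly when $\hat W$ is its plan and $\xi$ agrees with it on the cells it lists. These cells form an initial segment of each stack, and the stacks are independent under $P$. Therefore, at the realized record,
$$\frac{P(\Lambda\mid\xi_{\le k})}{P(\Lambda\mid\xi_{<k})}=\begin{cases}1/P_k(\xi_k)&\text{on }O_k,\\ 1&\text{off }O_k.\end{cases}$$
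By Bayes' rule,
$$\frac{Q(\Lambda\mid\mathcal F_k)}{Q(\Lambda\mid\mathcal F_{k-1})}=\frac{Q(\xi_k\mid\Lambda,\mathcal F_{k-1})}{Q_k(\xi_k)},$$
and the numerator on the right equals $1$ on $O_k$. It follows that
$$\mathbb E_Q[j_k\mid\mathcal F_{k-1}]-j_{k-1}=\mathbb E_Q\Big[\mathbf 1_{O_k}\log\frac{P_k(\xi_k)}{Q_k(\xi_k)}+\mathbf 1_{O_k^c}\log\frac{Q(\xi_k\mid\Lambda,\mathcal F_{k-1})}{Q_k(\xi_k)}\ \Big|\ \mathcal F_{k-1}\Big].$$
The first term contributes $s_k-v_k$. The event $O_k$ is determined by $\Lambda$, so the second term contributes an average of KL divergences, which is nonnegative. This proves (6).

Summing (6) over $k$ gives
$$\mathbb E_Qj_0+\mathbb E_Q\sum_ks_k\le V.\tag{7}$$
By convexity, $\mathrm{KL}(Q_\Lambda\|P_\Lambda)\le\mathbb E_Qj_0\le V$, which is the first assertion.

Inequality (6) also shows that $j_k+\sum_{i\le k}v_i$ is a nonnegative submartingale with final mean $V$. Let $\sigma$ be the first $k\ge0$ with $j_k>\gamma/4$, or $n$ if there is none. Optional stopping gives $\mathbb E_Qj_\sigma\le V$, so
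$$Q(\sigma<n)\le4V/\gamma.\tag{8}$$

**Step 2: Individual cells.** Suppose that $k\le\sigma$ and $k\in\mathcal R$. By (3) and (c),
$$\sqrt{\rho_k}\ge\sqrt{\nu_k}-\sqrt{j_{k-1}}\ge\sqrt\gamma/2.$$
The triangle inequality through $Q_k^{\rm obs}$ then yields
$$h^2(Q_k,P_k)\le\frac{2(s_k+v_k)}{\rho_k}\le\frac{8(s_k+v_k)}{\gamma}.$$
Together with (7), this gives
$$\mathbb E_Q\sum_{k\le\sigma,\ k\in\mathcal R}h^2(Q_k,P_k)\le16V/\gamma.\tag{9}$$

**Step 3: A hybrid law.** Define $Q'$ by drawing $W\sim\mu$ and then drawing the cells in order. Draw $\xi_k$ from $P_k$ if $k\in\mathcal R$, and from $Q_k$ otherwise. Where $Q_k$ is undefined, use $P_k$. Property (b) makes this well defined.

By (a) and (b), both the decision to include a cell and the law of an included cell depend only on previously included cells. Hence $(W,\xi_{\mathcal R})$ has the same law under $Q'$ as under $P$. Lemma 2, with (8) and (9), gives
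$$h^2(Q_{W,\xi},Q')\le128V/\gamma+16V/\gamma=144V/\gamma.$$
Data processing completes the proof. ∎

### A.5 Lemma 4: Covered sets that plans rarely leave

**Lemma 4.** *Let $\gamma_i=4^{-i}/K$. There are nested sets $\mathcal R_1\subseteq\mathcal R_2\subseteq\cdots$ such that $\mathcal R_i$ is $\gamma_i$-covered and*
$$P\big(\hat W\text{ reads a cell outside }\mathcal R_i\big)\le4^{-i}.$$

*Proof.* Set $\mathcal R_0=\emptyset$. Construct $\mathcal R_i$ by going through the cells in order. At cell $k$, let $J$ be the set of cells included so far. If some cell above $k$ in its stack was excluded, exclude $k$. Otherwise compute
$$a_k=P\big(\hat W\text{ reads }k\text{ and reads no cell of }\{1,\dots,k-1\}\setminus J\ \big|\ \xi_{<k}\big).$$
Include $k$ if and only if $a_k\ge\gamma_i$ or $k\in\mathcal R_{i-1}$.

Property (a) holds by construction. Since $\mathcal R_{i-1}$ also satisfies (a), induction on $k$ gives $\mathcal R_{i-1}\subseteq\mathcal R_i$. Property (c) follows from $\nu_k\ge a_k$ and induction on $i$.

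For (b), note that the event defining $a_k$ does not depend on the contents of the excluded cells. Indeed, whether a plan ever enters a given set of cells is settled before it sees any of them. If it does not enter, their contents have no effect on its run.

Moreover, the $P$-law of $\xi_{\ge k}$ given $\xi_{<k}$ depends only on the cells above $k$, which lie in $J$. Thus $a_k$ is a function of $\xi_J$. By induction and nesting, so is the indicator of $k\in\mathcal R_{i-1}$. This proves (b).

Finally, suppose that $\hat W$ reads an excluded cell, and let $k$ be the lowest-numbered such cell. A plan reads an initial segment of each stack, so $k$ is the first excluded cell of its stack. Therefore
$$P\big(\hat W\text{ reads a cell outside }\mathcal R_i\big)=\mathbb E_P\sum_{k\text{ first excluded in its stack}}a_k\le K\gamma_i,$$
because the sum has at most $K$ terms and each is below $\gamma_i$. ∎

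### A.6 Lemma 5: Regret in one episode

Define $g(\eta)=9\eta+3\eta\log(1/\eta)$ on $[0,1]$, with $g(0)=0$, and set $g(\eta)=9$ for $\eta>1$. This function is concave and nondecreasing.

**Lemma 5.** *Let $\delta_t$ be the total variation distance between $\mu$ and $\hat\mu$. Then*
$$\mathbb E_Q\big[R_t(W)-R_t(\hat W)\big]\le\delta_t+g\big(12\sqrt{KV}\big).$$

*Proof.* Put $\eta=12\sqrt{KV}$. Rewards lie in $[0,1]$, so we may assume $\eta\le1$. Let
$$\alpha=\min\{1,\hat\mu(W)/\mu(W)\},$$
so that $\mathbb E\alpha=1-\delta_t$. For every function $F\ge0$,
$$\mathbb E_P[\alpha F(W,\xi)]\le\mathbb E_PF(\hat W,\xi).\tag{10}$$

Let $E_0=\emptyset$. For $i\ge1$, let $E_i$ be the event that the oracle's plan $W$ reads only cells of $\mathcal R_i$. These events increase with $i$. Lemma 4 and (10) give
$$\mathbb E_P[\alpha\mathbf 1_{E_i^c}]\le4^{-i}\qquad(i\ge0).$$

Set $\phi_i=\alpha R_t(W)\mathbf 1_{E_i\setminus E_{i-1}}$. Both $\phi_i$ and $\alpha\mathbf 1_{E_i^c}$ are functions of $(W,\xi_{\mathcal R_i})$. This is because $\xi_{\mathcal R_i}$ determines $\xi_{\mathcal R_{i-1}}$, and $W$ can be run until it stops or asks for a cell outside $\mathcal R_i$.

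By Lemma 3, the two laws of $(W,\xi_{\mathcal R_i})$ are at Hellinger distance at most $2^i\eta$. Since $\mathbb E_P\phi_i\le4^{1-i}$, inequality (3) gives
$$\mathbb E_Q\phi_i\le\mathbb E_P\phi_i+4\eta+4^i\eta^2.$$
In the same way, for every $m\ge1$, and trivially for $m=0$,
$$\mathbb E_Q[\alpha\mathbf 1_{E_m^c}]\le4^{-m}+2\eta+4^m\eta^2.$$

Now use the pointwise bound
$$R_t(W)\le(1-\alpha)+\sum_{i=1}^m\phi_i+\alpha\mathbf 1_{E_m^c}.$$
By (10), $\sum_i\mathbb E_P\phi_i\le\mathbb E_PR_t(\hat W)$. Hence
$$\mathbb E_QR_t(W)\le\delta_t+\mathbb E_PR_t(\hat W)+(4m+2)\eta+\tfrac73\,4^m\eta^2+4^{-m}.$$

The agent's reward is a function of its record. Lemma 3 and Pinsker's inequality therefore give
$$\mathbb E_PR_t(\hat W)\le\mathbb E_QR_t(\hat W)+\sqrt{V/2}\le\mathbb E_QR_t(\hat W)+\eta/12.$$

If $\eta=0$, let $m\to\infty$. Otherwise choose $m\ge0$ with $4^m\le1/\eta<4^{m+1}$. The regret is then at most
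$$\delta_t+\big(4m+2+\tfrac73+4+\tfrac1{12}\big)\eta\le\delta_t+\big(9+3\log(1/\eta)\big)\eta.\qquad∎$$

### A.7 Proofs of Theorems 2 and 1

Use the ordering from Lemma 1. Lemma 5 and Jensen's inequality give
$$\Delta\le\frac1T\sum_t\mathbb E\delta_t+g\bigg(12\sqrt{\frac KT\sum_t\mathbb EV_t}\bigg)\le\frac1T\sum_t\mathbb E\delta_t+g(12\beta).$$
If $\beta\le1/12$, then
$$g(12\beta)=36\beta\log\frac{e^3}{12\beta}\le36\beta\log(2/\beta).$$
If $1/12<\beta\le1$, the claimed bound exceeds $1$ and holds trivially.

It remains to bound $\mathbb E\delta_t$. The laws $\mu$ and $\hat\mu$ arise from applying the same fitting procedure to $p^*(\cdot\mid\mathcal H_t)$ and $p_\theta(\cdot\mid\mathcal H_t)$. The agent defines the same channel from tasks to histories under either task law. Data processing and the chain rule thus give
$$\mathbb E\,\mathrm{KL}(\mu\|\hat\mu)\le\mathbb E\,\mathrm{KL}\big(p^*(\cdot\mid\mathcal H_t)\,\|\,p_\theta(\cdot\mid\mathcal H_t)\big)\le\ell(p_\theta)-\ell(p^*).$$
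By the inequalities of Pinsker and Jensen, $\mathbb E\delta_t\le\sqrt{\{\ell(p_\theta)-\ell(p^*)\}/2}$. This proves Theorem 2. Theorem 1 is the case $p_\theta=p^*$. ∎

### A.8 Proofs of the corollaries

**Corollary 1.** We use the minimax argument familiar from Bubeck et al. (2015). The gap $\ell(\bar p)-\ell(p^*)$ is a conditional KL divergence, so it is convex and lower semicontinuous in $p^*$. The task distributions with gap at most $\varepsilon$ therefore form a compact convex set.

Each of them has $\mathsf H+\mathsf C\le\log|\Pi|+\varepsilon$, so Theorem 1 supplies an algorithm that meets the bound for it. There are finitely many deterministic algorithms. Regret is bilinear in $p^*$ and in a mixture of these algorithms. The minimax theorem gives one mixture that meets the bound on the whole set. ∎

**Corollary 2.** Given $\vartheta$ and the contexts, fill the stack for $(s,a)$ in row $t$ with $L$ independent draws from $\vartheta_{s,a}(t,X_t)$. Each visit consumes a fresh draw, so every policy has its usual trajectory law. The resulting $p^*$ has the form (1). Thus $\mathsf C=0$ and $K=|\mathcal S||\mathcal A|$.

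Once the contexts are fixed, $W_{1:T}$ is determined by the policy's values at the points $(X_t,s)$, of which there are at most $T|\mathcal S|$. Natarajan's lemma says that a class of dimension $d$ has at most $N^d|\mathcal A|^{2d}$ restrictions to $N$ points (Shalev-Shwartz and Ben-David, 2014, Lemma 29.4). Hence $\mathsf H\le d\log(T|\mathcal S||\mathcal A|^2)$. Apply Theorem 1, or the trivial bound $\Delta\le1$ if $\beta>1$. ∎

### A.9 Proof of Proposition 1

**Part (i).** We use Theorem 5.1 of Auer et al. (2002), with the distribution constructed in their Appendix A. Let $N\ge K\ge2$ and $\epsilon=\frac14\sqrt{K/N}$. Suppose one uniformly random arm has Bernoulli$(\frac12+\epsilon)$ rewards and the others have Bernoulli$(\frac12)$ rewards. Then every algorithm has expected regret at least $\sqrt{KN}/20$ over $N$ rounds, against the best arm in hindsight.

Take a bandit that cycles deterministically through $d$ contexts, so that each appears $N=T/d$ times. Independently for each context and arm, let the mean be $\frac12+\epsilon$ with probability $1/K$, and $\frac12$ otherwise. The columns are independent, so $\mathsf C=0$. The oracle picks the best arm in hindsight for each context, so $\mathsf H\le d\log K$.

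Fix a context. Data from the other contexts are independent of it and act as private randomness. With probability $(1-1/K)^{K-1}\ge1/e$ it has exactly one good arm, and the cited bound applies. In every other case its expected regret is nonnegative. Summing over contexts,
$$\Delta\ge\frac dT\cdot\frac{\sqrt{KN}}{20e}\ge\frac1{60}\sqrt{\frac{Kd}T}.$$

**Part (ii).** Consider the following *parity problem*. There are $m$ pairs of columns, $L=1$, the entries are bits, and there are no contexts. A plan reads exactly one column from each pair and earns the parity of the bits it reads. A *selection* $u\in\{0,1\}^m$ names one column in each pair. Let $\chi_u=1$ if the selected bits have odd parity, and $\chi_u=-1$ otherwise. Let $\Pi$ be the set of fixed selections.

Take $m=\lceil\log_2(2T)\rceil$ and $\epsilon=\frac12\sqrt{\kappa/T}$. Draw a uniform selection $U$. Given $U$, draw the rows independently with density $1+2\epsilon\chi_U$ relative to the uniform law.

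The oracle picks the best selection in hindsight. Its expected average reward is at least $\frac12+\epsilon$, and $\mathsf H\le m\log2\le K$. The uniform law on tables is column-wise, so by convexity
$$\mathsf C\le T\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\epsilon)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le4\epsilon^2T=\kappa.$$

Given $U$, the bits in any set of columns that does not contain all of $U$ are uniform. So until the agent first requests the last unread bit of $U$ within one episode, its observations have the same law as under a uniform table. Under a uniform table its selections are independent of $U$. Hence it ever selects $U$ with probability at most $T2^{-m}\le\frac12$.

Its expected reward in an episode is $\frac12+\epsilon\,\mathbb P(\text{it selects }U)$. Therefore $\Delta\ge\epsilon/2=\frac14\sqrt{\kappa/T}$. ∎

### A.10 Proof of Proposition 2

Use the parity problem, with one uniformly random row repeated $T$ times. The columns are independent, so $\mathsf C=0$. The oracle returns a uniformly random best selection $W$.

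Let $E$ be the event that the two bits agree in every pair, which has probability $2^{-m}$. On $E$ all selections tie. Off $E$ exactly half of them have odd parity. Thus
$$\mathbb P(W=w\mid Y)=2^{-m}\big(1+\mathbf 1_{E^c}\chi_w\big),$$
and $W$ is uniform. The oracle earns $1-2^{-m-1}$ in expectation, while the agent earns $\frac12$ in the first episode. That episode has regret at least $\frac14$.

Given $W=w$ and $\hat W_1=w'$, the observed bits have density $1+\mathbb E[\mathbf 1_{E^c}\chi_w\mid\text{bits}]$ relative to the uniform law. If $w'\ne w$, then $\mathbb E[\chi_w\mid\text{bits}]=0$ and $\mathbb P(E\mid\text{bits})=2^{-m}$. The density is then within $2^{-m}$ of $1$, so its KL divergence from uniform is at most $4^{-m}$. If $w'=w$, which has probability $2^{-m}$, the divergence is at most $\log2$.

The information gained about $W$ is therefore at most $4^{-m}+2^{-m}\log2\le2^{1-m}$. The information ratio is at least $2^{m-1}/16=2^{m-5}$. ∎
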